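\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,array,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Cpa}{C_{p\mid A}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\title{Protected Unbiased Sparsification:\\
The Sharp Curve from One Lagrange Multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probability vector \(p\) on \(k\) coordinates, such as an attention row or a
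list of data weights, can be replaced by a random probability vector \(Q\)
that has at most \(m\) nonzero entries, has mean \(p\), and reproduces \(d<m\)
chosen linear statistics on each draw.  Wang and Li proved that the covariance
of \(Q\) can be held below \((k-m)/((m-d)(k-d-1))\) times a residual
covariance matrix, in Loewner order, and that this coefficient is best
possible.  Their proof rests on a minimax theorem over boundary laws and test
matrices, and on a concavity inequality for Schur complements.  We give a
short, self-contained proof of the full theorem that needs neither.  Each step
of our construction follows a projected one-point importance sample, whose
covariance is controlled whatever the sampling probabilities are.  Those
probabilities have to satisfy only one scalar inequality per coordinate, and
all these inequalities follow from the sign of a single Lagrange multiplier.
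\end{abstract}

\section{Introduction}
\label{sec:intro}

Random sparse weights stand in for dense ones in survey sampling
\citep{deville2004}, in the compression of attention caches
\citep{haverbeck2026}, and in the analysis of data selection
\citep{zhang2026}.  One often wants the sparse vector \(Q\) to be unbiased for
the dense vector \(p\) and to keep some statistics exact, \(AQ=Ap\).  One also
wants \(g^\top Q\) to have small variance for a response \(g\) that is
revealed only later.  \citet{wang2026} determined the best uniform guarantee
of this kind.  With \(k\) coordinates, budget \(m\) and \(d\) effective
constraints, the coefficient is
\begin{equation}
 h_{K,M}=\frac{K-M}{M(K-1)},\qquad K=k-d,\quad M=m-d.
 \label{eq:h}
\end{equation}

\paragraph{Where the difficulty lies.}
Their law comes from a martingale that deletes coordinates one step at a time.
With \(r\) degrees of freedom left, a step must reach the boundary of the
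simplex while spending at most a \(1/r^2\) share of the available variance, for
all responses together.  \citet{wang2026} build a different step for each test
matrix and merge these steps by a minimax theorem.  They then follow a Schur
complement along the martingale to add up the costs.  \emph{Can one write down
a single step that serves every response, and add up its costs directly?}

\paragraph{Answer.}
Yes.  Let \(w\) be any positive unit vector, and draw an index \(i\) with
probability \(w_i^2\).  The vector \(e_i/w_i-w\) has mean zero and covariance
\(I-ww^\top\preceq I\).  After an orthogonal projection it also respects the
constraints.  The matrix inequality therefore holds for every \(w\), and it
remains to choose \(w\) so that each projected outcome is long enough.  We
obtain \(w\) by maximizing one explicit function on the sphere.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=3pt]
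 \item \textbf{One step for all responses (Lemmas~\ref{lem:weights}
 and~\ref{lem:step}).}  We give the atoms and probabilities of a step with
 factor \(1/r^2\) by formulas in \(w\).  The proof uses no test matrix and no
 minimax or separation theorem.  This step is the new ingredient.
 \item \textbf{The curve without a covariance bridge
 (Theorem~\ref{thm:main}).}  We run the martingale against the ordinary
 categorical covariance, for which the costs obey an identity.  The Schur
 complement appears once, at the end.
\end{enumerate}
Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:curve} proves the
theorem, sharpness included.  Section~\ref{sec:compute}, which the proof does
not need, shows that \(w\) solves a concave program.

\section{Problem and comparator}
\label{sec:setup}

Write \(\Delta_k\) for the set of probability vectors in \(\R^k\), and
\(X\preceq Y\) when \(Y-X\) is positive semidefinite.  For \(q\in\Delta_k\),
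the matrix
\[
 C_q=\diag(q)-qq^\top\succeq0
\]
is the covariance of the basis vector \(e_i\) drawn with probability \(q_i\).
An \emph{instance} is a vector \(p\in\Delta_k\) with positive entries together
with a real matrix \(A\) with \(k\) columns.  Its \emph{effective rank} and
its \emph{comparator} are
\[
 d=\rank(AC_pA^\top),\qquad
 \Cpa=C_p-C_pA^\top(AC_pA^\top)^\dagger AC_p,
\]
where \(\dagger\) is the Moore--Penrose inverse.  Following \citet{wang2026},
we call a random \(Q\in\Delta_k\) \emph{admissible at budget \(m\)} when
\(\E Q=p\) and, almost surely, \(AQ=Ap\) and \(|\supp Q|\le m\).  The error
\(Q-p\) then lies in
\[
 N=\{z\in\R^k:\ones^\top z=0,\ Az=0\}.
\]

\begin{proposition}[Three elementary facts]
\label{prop:basic}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt,topsep=2pt]
 \item \(\dim N=k-d-1\).
 \item If a random \(Q\in\Delta_k\) has mean \(q\), then
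 \(\E\,C_Q=C_q-\Cov(Q)\).  In particular \(\Cov(Q)\preceq C_q\).
 \item If \(Q\) is admissible and \(\Cov(Q)\preceq c\,C_p\), then
 \(\Cov(Q)\preceq c\,\Cpa\).
\end{enumerate}
\end{proposition}

\begin{proof}
(a)~The form \(g^\top C_pg\) is the variance of \(g\) under \(p\), so it
vanishes exactly for constant \(g\).  Hence \(C_p\) has range \(\ones^\perp\),
and \(d=\rank(AC_p^{1/2})=\dim A(\ones^\perp)=k-1-\dim N\).

(b)~Both sides of the identity equal \(\diag(q)-\E\,QQ^\top\), and
\(C_Q\succeq0\).

(c)~Let \(T=I-C_pA^\top(AC_pA^\top)^\dagger A\).  Then \(T(Q-p)=Q-p\), and
multiplying out gives \(TC_pT^\top=\Cpa\).  So
\(\Cov(Q)=T\Cov(Q)T^\top\preceq c\,\Cpa\).
\end{proof}

\section{The sharp curve from one multiplier}
\label{sec:curve}

We prove the main theorem of \citet{wang2026} with its original hypotheses and
conclusions.

\begin{theorem}[Sharp curve; Wang and Li, Theorem 1]
\label{thm:main}
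Let \(0\le d\le k-2\) and \(d+1\le m\le k\).  Every instance \((p,A)\) of
effective rank \(d\) has a finitely supported law that is admissible at budget
\(m\) and satisfies
\[
 \Cov(Q)\preceq h_{K,M}\,\Cpa=\frac{k-m}{(m-d)(k-d-1)}\,\Cpa .
\]
Conversely, for each \(c<h_{K,M}\) there is an instance of effective rank
\(d\) on which no law admissible at budget \(m\) has
\(\Cov(Q)\preceq c\,\Cpa\).  Thus \(h_{K,M}\) is the supremum of the best
constants of these instances.
\end{theorem}

\subsection{Comparison with the closest proofs}
\label{sec:comparison}

The only earlier proof of Theorem~\ref{thm:main} that we know is that of
\citet{wang2026}.  Table~\ref{tab:proofs} lists the parts of it that we
replace or remove.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.15}
\caption{The two proofs of the upper bound, task by task.}
\label{tab:proofs}
\smallskip
\begin{tabular}{
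 >{\raggedright\arraybackslash}p{2.9cm}
 >{\raggedright\arraybackslash}p{6.5cm}
 >{\raggedright\arraybackslash}p{4.6cm}}
\toprule
Task & \citet{wang2026} & This paper \\
\midrule
The factor \(1/r^2\)
& a law for each test matrix \(H\succ0\), and the arithmetic-harmonic mean
inequality for the spectrum of \(H\)
& one vector \(w\), and the sign of its Lagrange multiplier \\
\addlinespace
All responses at once
& weak compactness of the boundary laws, Sion's minimax theorem, and a limit
for singular \(H\)
& \(I-ww^\top\preceq I\) \\
\addlinespace
Finite support
& reduction to facet barycenters
& finite by definition \\
\addlinespace
The comparator \(\Cpa\)
& factorization of \(C_{q\mid A}\) at each state, and a covariance bridge from
concavity of the Schur complement
& one matrix product at the end (Proposition~\ref{prop:basic}(c)) \\
\bottomrule
\end{tabular}
\end{table}

Several parts of our proof are borrowed, and we reprove each of them.  The
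boundary martingale and the unprotected coefficient appear in
\citet[Appendix~G]{zhang2026} and in the concurrent work of \citet{wang2026}.
From Wang and Li we also take the square-root coordinates, the device of
stopping rays at the boundary and reweighting them by inverse length, and the
extremal instances.  In their Appendix~B they apply the observation in
Proposition~\ref{prop:basic}(c) to the law of \citet{haverbeck2026}.  We use it
to remove the bridge from the proof of their own theorem.

Neither neighboring result gives the theorem.  Zhang's bound has no protected
statistics and treats one quadratic form at a time.  As \citet{wang2026}
report, its first version uses the Grace--Danielsson inequality
\citep[see][]{drozdov2023} and remarks that convex separation gives one law
for all forms, while its second version proves the formwise bound by
elementary means.  \citet[Proposition~A.3]{haverbeck2026} allow protection,
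with a larger coefficient and a larger support.

\subsection{How one multiplier attains the curve}
\label{sec:proof}

\emph{Construction.}  At a state \(q\) we divide the \(i\)-th coordinate by
\(\sqrt{q_i}\), which turns the state into the unit vector \(u=\sqrt q\).  Let
\(P\) project onto the \(r\) directions in which we may move.  We move against
one of the vectors \(P(e_i/w_i-w)\) until a coordinate vanishes.

\medskip
\emph{Obstacle 1: every direction must reach the boundary quickly.}  We want a
\(1/r\) fraction of the \(i\)-th vector to be enough to exhaust coordinate
\(i\).  This is condition~\eqref{eq:weights} below.  The slacks in these
inequalities are the partial derivatives of one function.  At its maximum on
the positive part of the sphere they all have the same sign, which we find by
averaging.

\begin{lemma}[Sampling weights]
\label{lem:weights}
Let \(P\) be an orthogonal projection matrix of rank \(r\ge2\), let \(u\) be a
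unit vector with \(Pu=0\), and let \(J=\{i:P_{ii}>0\}\).  There is a unit
vector \(w\), positive on \(J\) and zero elsewhere, such that
\begin{equation}
 \frac{P_{ii}}{w_i}-(Pw)_i\ge r\,u_i\qquad(i\in J).
 \label{eq:weights}
\end{equation}
\end{lemma}

\begin{proof}
Among the unit vectors that are positive on \(J\) and zero elsewhere, let
\(w\) maximize
\begin{equation}
 \Phi(w)=\sum_{i\in J}P_{ii}\log w_i-\tfrac12w^\top Pw-r\,u^\top w .
 \label{eq:phi}
\end{equation}
The maximum is attained, since \(\Phi\) is continuous and tends to \(-\infty\)
as \(\min_{i\in J}w_i\to0\).  By Lagrange's rule there is a real \(\mu\) with
\begin{equation}
 \frac{P_{ii}}{w_i}-(Pw)_i-r\,u_i=\mu\,w_i\qquad(i\in J),
 \label{eq:lagrange}
\end{equation}
and it suffices to show that \(\mu\ge0\).  Put \(t=u^\top w\le1\).  Since
\(P\preceq I-uu^\top\), we have \(w^\top Pw\le1-t^2\le2(1-t)\).  Multiply
\eqref{eq:lagrange} by \(w_i\), sum over \(J\), and use \(\tr P=r\):
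\[
 \mu=r-w^\top Pw-rt\ge(r-2)(1-t)\ge0. \qedhere
\]
\end{proof}

\emph{Obstacle 2: the rays stop at different lengths.}  Weighting each ray
inversely to the fraction of it that we travel restores the mean.  The short
rays and the normalization of the weights then each contribute a factor
\(1/r\) to the covariance.

\begin{lemma}[One step]
\label{lem:step}
Let \(q\in\Delta_k\), and let \(L\) be a subspace of dimension \(r\ge1\) whose
vectors sum to zero and vanish outside \(\supp q\).  There is a finitely
supported random \(Q'\in\Delta_k\cap(q+L)\) with
\[
 |\supp Q'|<|\supp q|,\qquad \E Q'=q,\qquad
 \Cov(Q')\preceq\frac1{r^2}\,C_q .
\]
\end{lemma}

\begin{proof}
Discard the coordinates outside \(\supp q\), so that \(q>0\).  If \(r=1\), the
line \(q+L\) meets the simplex in a segment, and each endpoint has a zero
coordinate.  Mix the two endpoints with mean \(q\) and apply
Proposition~\ref{prop:basic}(b).

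Let \(r\ge2\).  Put \(u_i=\sqrt{q_i}\) and \(D=\diag(u)\), and let \(P\) be
the orthogonal projection onto \(D^{-1}L\).  Then \(u\) is a unit vector, and
\(Pu=0\) because \(u^\top D^{-1}z=\ones^\top z=0\) for \(z\in L\).  Take \(J\)
and \(w\) from Lemma~\ref{lem:weights}, and for \(i\in J\) define
\[
 x^i=P\Bigl(\frac{e_i}{w_i}-w\Bigr),\qquad
 \lambda_i=\max_j\frac{x^i_j}{u_j}.
\]
The left side of \eqref{eq:weights} is \(x^i_i\), so \(\lambda_i\ge r\).
Since \(\sum_{i\in J}w_i^2=1\), we have
\(Z:=\sum_{i\in J}w_i^2\lambda_i\ge r\) and
\begin{equation}
 \sum_{i\in J}w_i^2x^i=0,\qquad
 \sum_{i\in J}w_i^2\,x^i(x^i)^\top
 =P\Bigl(\sum_{i\in J}e_ie_i^\top-ww^\top\Bigr)P
 \preceq P\preceq I-uu^\top .
 \label{eq:moments}
\end{equation}
Set
\begin{equation}
 Q'=q-\frac{Dx^i}{\lambda_i}
 \qquad\text{with probability}\quad\frac{w_i^2\lambda_i}{Z}\qquad(i\in J).
 \label{eq:law}
\end{equation}
Each outcome lies in \(q+L\), so its entries sum to one.  It equals
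\(D(u-x^i/\lambda_i)\), so by the definition of \(\lambda_i\) it is
nonnegative and has a zero coordinate.  The first part of \eqref{eq:moments}
gives \(\E Q'=q\), and the second gives
\[
 \Cov(Q')=\sum_{i\in J}\frac{w_i^2}{Z\lambda_i}\,Dx^i(x^i)^\top D
 \preceq\frac1{r^2}\,D(I-uu^\top)D=\frac1{r^2}\,C_q . \qedhere
\]
\end{proof}

\emph{Multiplying the steps.}  A step retains on average at least a
\(1-1/r^2\) share of \(C_q\), and the product of these shares telescopes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We define \(Q_k=p,Q_{k-1},\dots,Q_m\) in \(\Delta_k\cap(p+N)\) with
\(|\supp Q_s|\le s\).  Let \(s>m\).  If \(|\supp Q_s|<s\), put
\(Q_{s-1}=Q_s\).  Otherwise draw \(Q_{s-1}\) by Lemma~\ref{lem:step}, with
\(q=Q_s\) and with \(L\) the space of vectors in \(N\) that vanish outside
\(\supp Q_s\).  By Proposition~\ref{prop:basic}(a),
\(\dim L\ge\dim N-(k-s)=s-d-1\ge1\).  The final vector \(Q=Q_m\) takes
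finitely many values and is admissible, since every step preserves the mean.

Whether or not the state moves, Proposition~\ref{prop:basic}(b) gives
\[
 \E[C_{Q_{s-1}}\mid Q_s]=C_{Q_s}-\Cov(Q_{s-1}\mid Q_s)
 \succeq\Bigl(1-\frac1{(s-d-1)^2}\Bigr)C_{Q_s}.
\]
The scalar factors are nonnegative, so we may take expectations and iterate:
\[
 C_p-\Cov(Q)=\E\,C_Q
 \succeq\prod_{r=M}^{K-1}\frac{(r-1)(r+1)}{r^2}\;C_p
 =\frac{(M-1)K}{(K-1)M}\,C_p=(1-h_{K,M})\,C_p .
\]
Hence \(\Cov(Q)\preceq h_{K,M}C_p\), and Proposition~\ref{prop:basic}(c)
turns this into \(\Cov(Q)\preceq h_{K,M}\Cpa\).

\emph{Sharpness.}  If \(d\ge1\), fix \(0<\delta<1\), let \(A=[I_d\ \ 0]\), and
give each of the first \(d\) coordinates mass \(\delta/d\).  If \(d=0\), let
\(\delta=0\) and \(A=0\).  Give each of the last \(K\) coordinates mass
\((1-\delta)/K\).  Then \(N\) consists of the zero-sum vectors on the last
\(K\) coordinates.  It has dimension \(K-1\), so the effective rank is \(d\).
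For \(g\in N\) we have \(C_pg=\frac{1-\delta}Kg\), hence \(AC_pg=0\) and
\(\Cpa g=\frac{1-\delta}Kg\).

An admissible \(Q\) agrees with \(p\) on the first \(d\) coordinates.  Its
other entries sum to \(1-\delta\), and at most \(M\) of them are nonzero.  By
the Cauchy--Schwarz inequality,
\[
 \|Q-p\|_2^2=\sum_{i>d}Q_i^2-\frac{(1-\delta)^2}K
 \ge(1-\delta)^2\,\frac{K-M}{MK}.
\]
Suppose that \(\Cov(Q)\preceq c\,\Cpa\).  Since \(Q-p\in N\), summing the two
quadratic forms over an orthonormal basis of \(N\) gives
\(\E\|Q-p\|_2^2\le c\,(1-\delta)(K-1)/K\).  Therefore
\(c\ge(1-\delta)h_{K,M}\), which excludes any given \(c<h_{K,M}\) once
\(\delta\) is small enough.
\end{proof}

\section{The step is a concave program}
\label{sec:compute}

The vector \(w\) is the only part of the step \eqref{eq:law} that has no closed
form.  The sign of the multiplier also lets us replace the sphere by the ball.

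\begin{proposition}[Computing the weights]
\label{prop:concave}
The vector \(w\) in the proof of Lemma~\ref{lem:weights} is the unique
maximizer of the strictly concave function \(\Phi\) over the convex set of
vectors \(v\) that are positive on \(J\), vanish elsewhere, and satisfy
\(\|v\|_2\le1\).
\end{proposition}

\begin{proof}
The logarithmic sum in \eqref{eq:phi} is strictly concave on this set, and the
other terms are concave.  For \(v\ne w\) in the set, \eqref{eq:lagrange} and
\(\mu\ge0\) give \(\Phi(v)<\Phi(w)+\mu\,w^\top(v-w)\le\Phi(w)\).
\end{proof}

A step thus needs one projection and one concave maximization in at most \(k\)
scalar variables.  We do not analyze its bit complexity, so this does not
replace the exact rational sampler of \citet{wang2026}.

\begin{remark}[Uniform weights]
Let \(d=0\), and let \(q\) be uniform on \(s\ge3\) coordinates.  Then
\(r=s-1\) and \(P=I-uu^\top\), and the gradient of \(\Phi\) vanishes at \(u\).
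So \(w=u\) and \(\lambda_i=Z=r\), and \eqref{eq:law} deletes a uniformly
chosen coordinate and renormalizes.  For uniform \(p\) the construction is
therefore simple random sampling without replacement.
\end{remark}

\section{Related work and conclusion}
\label{sec:related}

Martingales that keep linear constraints while they fix coordinates underlie
the cube method \citep{deville2004} and sub-isotropic rounding, where a
semidefinite program supplies the steps \citep{bansal2019}.  Reverse iterative
volume sampling \citep{derezinski2017} deletes an index with probability
proportional to a diagonal entry of a projection and has a similar telescoping
formula, but the weights it produces can be negative.  Optimizing a product of
coordinates against a quadratic form, so that the stationarity equations
contain reciprocals, is a classical device in matrix scaling
\citep{marshall1968} and in the inverse eigenvector method for plank problems
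\citep{ball2001,ortega2021}.  Lemma~\ref{lem:weights} adapts this device.  To
our knowledge, the function \eqref{eq:phi} and the resulting step have not been
used before.

The sharp protected curve follows from the covariance of one importance
sample, the sign of one multiplier, and a telescoping product.  Until the last
line of the upper bound, the estimates depend on the protected statistics only
through the number of directions that they leave free.

\subsection*{AI use statement}

This paper, including its proofs, was written by an AI model.  The proofs are
complete as printed and rely on no computation.  They have not been checked by
a proof assistant.

\end{document}
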